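# SECOND ORDER CONDITIONS FOR CONSTRAINED MINIMA BY DIVISION OF FORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of McCormick's second order conditions for minimization in $\mathbb R^n$ under finitely many inequality and equality constraints, all functions being twice differentiable. The necessary conditions are proved under his first and second order constraint qualifications, and the sufficient conditions under no qualification. The tools are Taylor's formula and elementary linear algebra. No Farkas lemma is assumed, and neither proof uses a subsequence, a separation theorem, a penalty parameter or an implicit function. The main simplification is to let the multipliers be affine functions of the point. Sufficiency can then be read off from one identity.

## 1. Introduction

The multiplier rule of Lagrange, extended to inequalities by Karush [1] and by Kuhn and Tucker [2], selects the candidates for a local solution of the following problem.

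**Problem M.** Minimize $f(x)$ over the $x\in\mathbb R^n$ that satisfy
$$g_i(x)\ge 0\quad(i=1,\dots,m),\qquad h_j(x)=0\quad(j=1,\dots,p).$$

The rule does not say which candidates are minima. Nor can this be decided by applying the ordinary second derivative test to the Lagrangian.

*Example 1.* For which real $\kappa$ is the origin a local minimum of
$$f=x_1-x_1^2+4x_1x_2+\kappa x_2^2\quad\text{subject to}\quad g=x_1-x_2^2\ge0\,?$$
For every $\kappa$ the rule holds with multiplier $1$, and for no $\kappa$ does the Lagrangian $f-g$ have a local minimum at the origin.

The main result of McCormick [3] addresses such questions. It has a necessary half and a sufficient half, his Theorems 4 and 6, which are Theorems 2 and 4 below.

There are two standard proofs of the sufficient half in full generality. The first assumes a sequence of competing feasible points, normalizes their displacements, extracts a convergent subsequence, and derives a contradiction from the limiting direction [3], [4, Chap. 12]. The second adds a large multiple of the squared constraints to the Lagrangian [5], [6, Chap. 3]. It needs the Finsler–Debreu lemma [7] to show that some multiple is large enough, and that lemma is usually proved by compactness as well.

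The proof in §4 does without both steps. We prescribe a positive definite Hessian and solve for affine multipliers that produce it. This only requires collecting the monomials of a quadratic form. Multipliers that depend on $x$ were used in numerical methods by Fletcher [8] and Mårtensson [9], and the matrix fact involved is known in control theory as one of the equivalent forms of Finsler's lemma [10]. I have not found the resulting direct proof of McCormick's theorem in the literature.

The necessary half contains Farkas' lemma as the case of linear functions, so a complete proof has to establish that lemma. McCormick quotes it. The geometric proof shows that a finitely generated cone is closed and then takes a nearest point; a short version is in [11]. The penalty proofs in [12], [13] avoid the lemma, but they obtain Kuhn–Tucker multipliers under stronger qualifications. We use a variant of Bartl's induction [14], the shortest proof known to me. We keep his case distinction, but turn an inequality into an equality instead of substituting new linear forms, so that nothing has to be transformed or recomputed. The remaining step, expansion of the Lagrangian along a feasible path, is standard [4, Chap. 12], [15]. In the necessary half the saving over the best combination of known arguments is therefore small. The substantial saving is in the sufficient half.

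*Notation.* Fix a feasible point $x^*$. To treat all constraints alike, put
$$e_i=g_i\quad(i=1,\dots,m),\qquad e_{m+j}=-h_j\quad(j=1,\dots,p).$$
Let $J=\{m+1,\dots,m+p\}$ and $B=\{i\le m: g_i(x^*)=0\}$. Define the linear forms
$$c(y)=y^T\nabla f(x^*),\qquad a_k(y)=y^T\nabla e_k(x^*),$$
and for a set $K$ of indices let
$$N(K)=\{y: a_k(y)=0\text{ for all }k\in K\}.$$
A *multiplier vector* is a vector $v=(u,w)\in\mathbb R^m\times\mathbb R^p$ such that
$$u_i\ge0,\quad u_ig_i(x^*)=0\quad(i=1,\dots,m),\qquad c=\sum_{k=1}^{m+p}v_ka_k. \tag{1}$$
These are the Kuhn–Tucker conditions. With such a vector we associate the set $D=\{i\le m:u_i>0\}\subseteq B$ and the quadratic form
$$q(y)=\tfrac12\,y^T\Big[\nabla^2f(x^*)-\sum_i u_i\nabla^2g_i(x^*)+\sum_j w_j\nabla^2h_j(x^*)\Big]y .$$
In all proofs we translate so that $x^*=0$ and $f(x^*)=0$.

Multipliers are constructed in §2. The necessary conditions follow in §3 and the sufficient conditions in §4. Example 1 is solved in §5.

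## 2. First order necessary conditions

The following observation is used here for linear forms and in §4 for quadratic forms.

**Lemma 1 (Division).** *A linear form that vanishes on $N(K)$ equals $\sum_{k\in K}\ell_ka_k$ for some constants $\ell_k$. A quadratic form that vanishes on $N(K)$ equals $\sum_{k\in K}\ell_ka_k$ for some linear forms $\ell_k$.*

*Proof.* Choose linear coordinates $(s,t)$ in which the components of $s$ are a maximal independent subfamily of the $a_k$, $k\in K$. Then $N(K)=\{s=0\}$. A form vanishing there has no monomial in $t$ alone, so each of its monomials is divisible by a component of $s$. ∎

**Lemma 2 (Farkas).** *Let $I$ and $K$ be disjoint finite index sets, and let $c$ and the $a_k$ be any linear forms. Suppose that $c(y)\ge0$ whenever $y\in N(K)$ and $a_i(y)\ge0$ for all $i\in I$. Then $c=\sum_{k\in I\cup K}v_ka_k$ with $v_i\ge0$ for all $i\in I$.*

*Proof.* Use induction on $|I|$, for all $K$ at once. If $I$ is empty, then $c(\pm y)\ge0$ on $N(K)$, and Lemma 1 applies.

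Otherwise pick $r\in I$ and put $I'=I\setminus\{r\}$. If the hypothesis holds for $(I',K)$, apply induction and set $v_r=0$. If it does not, some $z\in N(K)$ has $c(z)<0$ and $a_i(z)\ge0$ for all $i\in I'$. The hypothesis for $(I,K)$ then forces $a_r(z)<0$. The hypothesis certainly holds for $(I',K\cup\{r\})$, so induction gives $c=\sum_{k\in I\cup K}v_ka_k$ with $v_i\ge0$ for $i\in I'$. Evaluating at $z$ gives $v_ra_r(z)\le c(z)<0$. Hence $v_r>0$. ∎

An *arc with tangent $y$* is a map $\alpha:[0,\varepsilon]\to\mathbb R^n$, $\varepsilon>0$, such that $\alpha(\theta)=x^*+\theta y+o(\theta)$ as $\theta\downarrow0$. McCormick asks for more smoothness of his arcs, so his two qualifications imply the two stated in this paper.

*First order constraint qualification.* Every nonzero $y\in N(J)$ with $a_i(y)\ge0$ for all $i\in B$ is the tangent of a feasible arc.

**Theorem 1 (Kuhn–Tucker).** *Let the functions of Problem M be differentiable at a local minimum $x^*$ at which the first order constraint qualification holds. Then a multiplier vector exists.*

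*Proof.* For $y$ as in the qualification and a feasible arc $\alpha$ with tangent $y$, we have $0\le f(\alpha(\theta))=\theta c(y)+o(\theta)$ for small $\theta$. Thus $c(y)\ge0$. Apply Lemma 2 with $(I,K)=(B,J)$, and give the inactive constraints the multiplier $0$. ∎

## 3. Second order necessary conditions

Suppose that the problem functions are twice differentiable at $x^*=0$, and let $v$ be a multiplier vector. By (1), the Lagrangian $f-\sum v_ke_k$ and its gradient vanish at $0$. Since $v_k=0$ outside $D\cup J$, Taylor's formula for the Lagrangian reads
$$f(x)=\sum_{k\in D\cup J}v_ke_k(x)+q(x)+o(|x|^2). \tag{2}$$
Both sets of second order conditions come from (2).

*Second order constraint qualification.* Every nonzero $y\in N(B\cup J)$ is the tangent of an arc on which $e_k=0$ for all $k\in B\cup J$.

**Theorem 2 (Second order necessary conditions)** [3, Theorem 4]. *Let the functions of Problem M be twice differentiable at a local minimum $x^*$ at which both constraint qualifications hold. Then a multiplier vector exists, and every multiplier vector satisfies*
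$$q(y)\ge0\qquad\text{for all }y\in N(B\cup J).$$

*Proof.* Existence is Theorem 1. Given a nonzero $y\in N(B\cup J)$, take an arc $\alpha$ from the second order qualification. It is feasible for small $\theta$, because the inactive constraints stay positive. The sum in (2) vanishes on it, so for small $\theta$
$$0\le f(\alpha(\theta))=\theta^2q(y)+o(\theta^2).$$
Hence $q(y)\ge0$. ∎

McCormick also gives a test for the two qualifications. It plays no part in the proofs of Theorems 2 and 4. For completeness we include it with the customary change of coordinates (compare [4, Chap. 12]), which replaces the differential equation used in [3].

**Theorem 3 (Test for the qualifications)** [3, Theorem 5]. *If the constraint functions are $C^2$ near $x^*$ and the $a_k$, $k\in B\cup J$, are linearly independent, then both qualifications hold, with $C^2$ arcs.*

*Proof.* Adjoin linear forms to the $e_k$, $k\in B\cup J$, to obtain a map $\Phi$ into $\mathbb R^n$ with $\Phi(0)=0$ and invertible derivative $A=\Phi'(0)$. By the inverse function theorem, a $C^2$ map with invertible derivative has a local $C^2$ inverse. For any $y$, the arc $\alpha(\theta)=\Phi^{-1}(\theta Ay)$ has tangent $y$ and satisfies $e_k(\alpha(\theta))=\theta a_k(y)$ for $k\in B\cup J$. The inactive constraints stay positive for small $\theta$, so these arcs serve for both qualifications. ∎

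## 4. Second order sufficient conditions

The multiplier of an equality may be changed freely, and a positive multiplier stays positive under a small change. We use this freedom to make the quadratic term in (2) positive definite.

**Theorem 4 (Second order sufficient conditions)** [3, Theorem 6]. *Let the functions of Problem M be twice differentiable at a feasible point $x^*$. Suppose that some multiplier vector satisfies*
$$q(y)>0\qquad\text{for all nonzero }y\in N(D\cup J). \tag{3}$$
*Then there is $\gamma>0$ such that $f(x)\ge f(x^*)+\gamma|x-x^*|^2$ for all feasible $x$ near $x^*$. In particular, $x^*$ is a strict local minimum (called isolated in [3]).*

*Proof.* Let $P$ be the orthogonal projection onto $N(D\cup J)$. The form
$$Q(x)=q(Px)+|x-Px|^2$$
is positive definite by (3), and it agrees with $q$ on $N(D\cup J)$. By Lemma 1, $q=Q+\sum_{k\in D\cup J}\ell_ka_k$ with linear forms $\ell_k$. Since $a_k(x)=e_k(x)+o(|x|)$ for these $k$, formula (2) becomes
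$$f(x)=\sum_{k\in D\cup J}\big(v_k+\ell_k(x)\big)e_k(x)+Q(x)+o(|x|^2). \tag{4}$$
For feasible $x$ near $0$, the terms with $k\in J$ vanish, and those with $k\in D$ are nonnegative because $v_k>0$. If $2\gamma$ is the least eigenvalue of $Q$, it follows that $f(x)\ge2\gamma|x|^2+o(|x|^2)\ge\gamma|x|^2$. ∎

*Remark.* The augmented Lagrangian proof amounts to insisting on $\ell_k=-\rho a_k$. One must then show that $q+\rho\sum a_k^2$ is positive definite for some $\rho$. With arbitrary linear $\ell_k$ there is only an equation to solve, and Lemma 1 solves it whether or not the gradients are independent.

The proof also explains why $D$ appears in (3) in place of $B$.

**Corollary.** *Let the problem functions be twice differentiable at a feasible point $x^*$ with multiplier vector $v$. Then (3) holds if and only if there are affine functions $V_k$, with $V_k(x^*)=v_k$ for all $k$ and $V_i\ge0$ near $x^*$ for $i\le m$, such that $f-\sum_kV_ke_k$ has zero gradient and positive definite Hessian at $x^*$.*

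*Proof.* If (3) holds, use (4), with $V_k=v_k+\ell_k$ for $k\in D\cup J$ and $V_k=0$ otherwise.

Conversely, write $V_k=v_k+\ell_k$ with $\ell_k$ linear. For $i\le m$ outside $D$, the function $V_i=\ell_i$ is nonnegative near $0$, hence identically zero. By (2), the quadratic part of $f-\sum V_ke_k$ is $q-\sum_{k\in D\cup J}\ell_ka_k$. This form is positive definite and equals $q$ on $N(D\cup J)$. ∎

Thus McCormick's sufficient condition is exactly the ordinary second derivative test for a Lagrangian with affine multipliers. The refinement that asks for positivity only on the critical cone [4, Chap. 12] is not part of his theorem and is not claimed here.

## 5. Examples

In Example 1 we have $u=1$, $B=D=\{1\}$, $a_1(y)=y_1$, and
$$q(y)=-y_1^2+4y_1y_2+(1+\kappa)y_2^2 .$$
If $\kappa<-1$, then $q(0,1)<0$, and Theorems 2 and 3 show that the origin is not a local minimum.

If $\kappa>-1$, the proof of Theorem 4 gives $Q=x_1^2+(1+\kappa)x_2^2$ and $\ell=4x_2-2x_1$. With its remainder written out, (4) is
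$$f=(1+\ell)\,g+x_1^2+(1+\kappa+\ell)\,x_2^2 .$$
So $f>0$ at every nonzero feasible point of the half-plane $\ell>-\min(1,1+\kappa)$. The identity proves that the origin is a strict local minimum and also supplies a neighborhood.

If $\kappa=-1$, the necessary conditions hold and the sufficient ones fail. On the feasible curve $x_1=x_2^2$ we find $f=4x_2^3-x_2^4$, so the origin is not a local minimum.

*Example 2.* Minimize $-x^2$ subject to $x\ge0$, with $x^*=0$. Here $u=0$ and $N(B)=\{0\}$, so (3) would hold vacuously if $D$ were replaced by $B$. Yet the origin is not a local minimum. Division still gives $-x^2=(-2x)\,x+x^2$, but the multiplier $-2x$ is negative for $x>0$. This is the step of the proof that needs $v_k>0$.

## REFERENCES

[1] W. Karush, *Minima of functions of several variables with inequalities as side conditions*, M.Sc. thesis, University of Chicago, 1939.

[2] H. W. Kuhn and A. W. Tucker, *Nonlinear programming*, Proc. Second Berkeley Symposium on Mathematical Statistics and Probability, University of California Press, 1951, pp. 481–492.

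[3] G. P. McCormick, *Second order conditions for constrained minima*, SIAM J. Appl. Math., 15 (1967), pp. 641–652.

[4] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed., Springer, New York, 2006.

[5] M. R. Hestenes, *Multiplier and gradient methods*, J. Optim. Theory Appl., 4 (1969), pp. 303–320.

[6] D. P. Bertsekas, *Nonlinear Programming*, 2nd ed., Athena Scientific, Belmont, Massachusetts, 1999.

[7] G. Debreu, *Definite and semidefinite quadratic forms*, Econometrica, 20 (1952), pp. 295–300.

[8] R. Fletcher, *A class of methods for nonlinear programming with termination and convergence properties*, Integer and Nonlinear Programming, J. Abadie, ed., North-Holland, Amsterdam, 1970.

[9] K. Mårtensson, *A new approach to constrained function optimization*, J. Optim. Theory Appl., 12 (1973), pp. 531–554.

[10] M. C. de Oliveira and R. E. Skelton, *Stability tests for constrained linear systems*, Perspectives in Robust Control, Springer, London, 2001, pp. 241–257.

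[11] W. Kager, *A short simple proof of closedness of convex cones and Farkas' lemma*, arXiv:2208.11678.

[12] E. J. McShane, *The Lagrange multiplier rule*, Amer. Math. Monthly, 80 (1973), pp. 922–925.

[13] G. Haeser and D. O. dos Santos, *A simple proof of existence of Lagrange multipliers*, arXiv:2402.05335.

[14] D. Bartl, *A very short algebraic proof of the Farkas Lemma*, Math. Methods Oper. Res., 75 (2012), pp. 101–104.

[15] R. Andreani, R. Behling, G. Haeser and P. J. S. Silva, *On second-order optimality conditions in nonlinear optimization*, Optim. Methods Softw., 32 (2017), pp. 22–38.
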